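# MULTIRATE GRADIENT BASED PDMM: AN $\mathcal O(1/K^2)$ RATE WITH A SEPARATE BUDGET FOR EVERY NODE AND LINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient based primal-dual method of multipliers (GPDMM) is known to reduce the Lagrangian gap at the rate $\mathcal O(1/K)$ on solvable convex problems with Lipschitz continuous gradients and linear edge constraints. We modify the method and prove the rate $\mathcal O(1/K^2)$ for the same problems, still with one gradient per node and one exchange per link in each iteration. The modification uses a bound on one spectral constant of the constraints. Without that bound we obtain $\mathcal O(\log K/K^2)$. The theorem also lets every node and every link work at its own rate. In particular, accuracy $\varepsilon$ is reached in a number of rounds of optimal worst-case order, while node $i$ evaluates only $\mathcal O(\sqrt{L_i/\varepsilon}+\log(1/\varepsilon))$ gradients. Here $L_i$ is the node's own Lipschitz constant, rather than the largest one in the network.

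***Index Terms***— Distributed optimization, PDMM, acceleration, gradient sliding, convergence analysis

## 1. INTRODUCTION

In sensor networks and distributed learning, many units must solve one optimization problem while each knows only part of the objective. They spend two resources, local computation and communication. The need for these is rarely uniform: a few local functions may be much harder than the rest, and a few links may form a bottleneck.

Well-known algorithms for this setting include ADMM [1] and EXTRA [2]. The primal-dual method of multipliers (PDMM) [3, 4] handles general linear constraints along the edges of a graph $(\mathcal V,\mathcal E)$, as in

$$\min_x\ f(x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad B_{i|j}x_i=B_{j|i}x_j\quad\forall (i,j)\in\mathcal E.\tag{1}$$

Its gradient based version, GPDMM [5], replaces each $f_i$ by a quadratic model. Zhang, O'Connor and Li [6, Theorem 1] proved that, for convex $f_i$ with $L_i$-Lipschitz gradients, the averaged iterate has Lagrangian gap $\mathcal O(1/K)$ and is asymptotically feasible. Later work treats several local steps on server-client networks [7] and larger step sizes for related splittings [8].

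Faster rates are known for other methods. Let $L=\max_iL_i$, let $R$ measure the initial error, and let $\kappa$ be the squared condition number of the constraint matrix. Primal-dual sliding [9] uses $\mathcal O(\sqrt{LR^2/\varepsilon})$ gradients, but $\mathcal O(1/\varepsilon)$ communication rounds. The accelerated method of [10] and its extensions beyond strong convexity [11–13] lead, up to logarithmic terms, to

$$\mathcal O\big(\sqrt{LR^2/\varepsilon}\big)\ \text{gradients per node},\qquad \mathcal O\big(\sqrt{\kappa LR^2/\varepsilon}\big)\ \text{rounds}.\tag{2}$$

These orders are optimal in the worst case when all $L_i$ are equal [14]. However, they charge every node for the hardest function and every link for the worst bottleneck. Separate gradient counts have been obtained for centralized problems by nested loops [15, 16]. Random clocks have been used to decouple computation from communication in strongly convex consensus problems [17].

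In this paper we introduce multirate GPDMM and prove an explicit $\mathcal O(1/K^2)$ bound on the gap studied in [6]. The assumptions on problem (1) are unchanged, but the nodes share a clock and a bound on one spectral constant. With the number of rounds in (2), the gradient count of node $i$ falls to $\mathcal O(\sqrt{L_iR^2/\varepsilon})$ plus a logarithm. Unequal link rates give further savings. To our knowledge, no earlier method for (1) combines these node-wise counts with the optimal order of rounds. Some change to GPDMM is unavoidable, since without constraints it is gradient descent, whose worst-case error is of order $1/K$.

Several ingredients are borrowed. The choice of gradient points is Nesterov's acceleration [18] in the form of [19], and holding a gradient fixed over many exchanges comes from sliding [9, 15]. The link inequality is the nonexpansiveness argument of [4], known in control as passivity of wave variables [20]. Varying step sizes to exploit strong convexity on one side of a saddle problem goes back to [21], and smoothness is exploited in this way in [10, 11]. Restarting at averages is used in [22]. Our contribution is to couple all the node and link clocks without nesting, and to show that the energy dissipated at the nodes pays for repeatedly halving the penalty.

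## 2. PROBLEM DEFINITION

The graph is finite and undirected, without self-loops, and $\mathcal N_i$ denotes the neighbours of node $i$. Throughout, each $f_i$ is convex on a Euclidean space and has an $L_i$-Lipschitz gradient, where $L_i>0$ is known to node $i$. Hence [18, Theorem 2.1.5]

$$\frac{\|\nabla f_i(y)-\nabla f_i(q)\|^2}{2L_i}\le f_i(y)-f_i(q)-\langle\nabla f_i(q),y-q\rangle\le\frac{L_i}{2}\|y-q\|^2.\tag{3}$$

We assume that (1) has a solution. We fix one, $x^\star$, and put $g^\star=\nabla f(x^\star)$. Accuracy is measured by

$$\Delta(x)=\sum_i\Delta_i(x_i),\qquad \Delta_i(y)=f_i(y)-f_i(x_i^\star)-\langle g_i^\star,y-x_i^\star\rangle\ge0.\tag{4}$$

The feasible set is a subspace orthogonal to $g^\star$. Therefore $\Delta(x)=f(x)-f(x^\star)-\langle g^\star,x\rangle$, which is the gap bounded in [6, Theorem 1]. For feasible $x$ it equals $f(x)-f(x^\star)$. Each $\Delta_i$ also satisfies (3).

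## 3. MULTIRATE GRADIENT BASED PDMM

Choose any positive definite matrices $P_{ij}=P_{ji}$ and put $C_{i|j}=P_{ij}^{1/2}B_{i|j}$. Let $\lambda_{j|i}^k$ be the dual variables of [6]. In terms of the messages $z_{i|j}^k=C_{j|i}x_j^k-P_{ij}^{-1/2}\lambda_{j|i}^k$, GPDMM reads

$$\begin{aligned}x_i^{k+1}&=\arg\min_y\Big[\langle\nabla f_i(x_i^k),y\rangle+\frac{L_i}2\|y-x_i^k\|^2+\frac12\sum_{j\in\mathcal N_i}\|C_{i|j}y-z_{i|j}^k\|^2\Big],\\ z_{j|i}^{k+1}&=2C_{i|j}x_i^{k+1}-z_{i|j}^k.\end{aligned}\tag{5}$$

We keep both types of update but run them on different clocks.

### 3.1. Link rates and the spectral constant

Link $(i,j)$ performs $r_{ij}=r_{ji}$ exchanges per unit of time, where $r_{ij}$ is any positive integer. When all $r_{ij}=1$, a unit of time is one synchronous round.

Define $C$ by $(Cx)_{i|j}=C_{i|j}x_i$. Let $\Pi$ swap the components $i|j$ and $j|i$, and put $\Pi_\pm=(I\pm\Pi)/2$. These are the orthogonal projectors onto the *symmetric* and *antisymmetric* vectors, respectively. Let $W$ multiply component $i|j$ by $r_{ij}$, so that $W\Pi=\Pi W$. The constraints are $Ax=0$, where

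$$A=W\Pi_-C,\qquad \|Ax\|^2=\frac12\sum_{(i,j)\in\mathcal E}r_{ij}^2\|B_{i|j}x_i-B_{j|i}x_j\|_{P_{ij}}^2.$$

Since $g^\star\perp\ker A$, the set of optimal multipliers

$$\mathcal M=\{\mu:\ \Pi\mu=-\mu,\ A^T\mu=g^\star\}$$

is nonempty. For antisymmetric $\mu$ we have $A^T\mu=C^TW\mu$.

Each node picks a weight $\omega_i\ge\max\{L_i,\|\sum_jC_{i|j}^TC_{i|j}\|\}$. With $\Omega=\operatorname{diag}(\omega_iI)$, this gives

$$\|Cx\|\le\|x\|_\Omega,\qquad\|C^Tv\|_{\Omega^{-1}}\le\|v\|.\tag{6}$$

Let $\chi\ge1$ be such that every nonzero eigenvalue of $A\Omega^{-1}A^T$ is at least $1/\chi$. For every $x$ and every antisymmetric $\nu$,

$$\min_{Av=0}\|x-v\|_\Omega^2\le\chi\|Ax\|^2,\qquad \operatorname{dist}(\nu,\mathcal M)^2\le\chi\|A^T\nu-g^\star\|_{\Omega^{-1}}^2.\tag{7}$$

Both bounds follow from the singular value decomposition of $A\Omega^{-1/2}$. For the second, take $\mu^\star\in\mathcal M$ and let $e$ be the projection of $\nu-\mu^\star$ onto the range of $A$. Then $\nu-e\in\mathcal M$ and $A^Te=A^T\nu-g^\star$.

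### 3.2. Updating procedure

The method runs in stages. A stage has an integer length $n$, a penalty $\rho>0$ and proximal weights $M_i>0$. Its input consists of a primal vector $a$, a symmetric vector $p$ and an antisymmetric vector $\nu$. The messages start at $z(0)=p+\nu/\rho$. During the stage, node $i$ holds a piecewise constant estimate $y_i(t)$, $0\le t<n$.

**Node update.** Node $i$ sets $N_i=\lceil\sqrt{8L_in/M_i}\,\rceil$ and divides the stage at the times $t_b=nb^2/N_i^2$, $b=0,\dots,N_i$. We suppress the index $i$ on quantities indexed by $b$. Put $h_b=t_b-t_{b-1}$ and $v_0=a_i$. For $b=1,\dots,N_i$, the node evaluates one gradient at time $t_{b-1}$:

$$g_b=\nabla f_i(q_b),\qquad q_b=\frac1{t_b}\Big(\int_0^{t_{b-1}}y_i(t)\,dt+h_bv_{b-1}\Big).\tag{8}$$

For $t\in[t_{b-1},t_b)$ it holds the estimate

$$y_i(t)=\arg\min_y\Big[\langle g_b,y\rangle+\frac{M_i}{2h_b}\|y-v_{b-1}\|^2+\frac\rho2\sum_{j\in\mathcal N_i}r_{ij}\|C_{i|j}y-z_{i|j}(t)\|^2\Big].\tag{9}$$

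It then sets $v_b$ to the mean of $y_i$ over $[t_{b-1},t_b)$.

**Link update.** Link $(i,j)$ divides the stage into slots of length $1/r_{ij}$. Let $\hat y_i,\hat y_j$ be the means of $y_i,y_j$ over a slot. At the end of the slot the two messages are replaced simultaneously:

$$z_{j|i}\leftarrow2C_{i|j}\hat y_i-z_{i|j},\qquad z_{i|j}\leftarrow2C_{j|i}\hat y_j-z_{j|i}.\tag{10}$$

Each update uses only past values. The estimate (9) changes only when a gradient is evaluated or a message arrives, so all integrals are finite sums.

**Output.** Put $\mu(t)=\rho(z(t)-Cy(t))$, and let $\bar x$ and $\bar\mu$ be the means of $y$ and $\mu$ over the stage. The stage returns $\bar x$. The input of the next stage is

$$a_i^+=v_{N_i},\qquad p^+=\Pi_+z(n),\qquad\nu^+=\Pi_-\bar\mu,\tag{11}$$

where $z(n)$ includes the exchanges at time $n$. No extra communication is needed here. By (18) below, the mean of $\Pi_-\mu$ over a slot is $\rho\,\Pi_-(z+z')/2$, where $z,z'$ are the messages before and after (10), and both endpoints know these.

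**Schedule.** Node $i$ chooses a gradient rate

$$\beta_i\ge\sqrt{L_i/(\chi\omega_i)}.\tag{12}$$

The value $\beta_i=1$ is always allowed. Stage $s=0,1,\dots$ uses

$$n_s=2^s\lceil8\sqrt\chi\,\rceil,\qquad\rho_s=\frac{16\chi}{n_s},\qquad M_{i,s}=\frac{8L_i}{\beta_i^2n_s},\tag{13}$$

so node $i$ evaluates $\lceil\beta_in_s\rceil$ gradients in that stage. The first input is $(x^0,\Pi_+Cx^0,\nu^0)$, with any $x^0$ and any antisymmetric $\nu^0$. As in (5), forming it takes one initial exchange.

## 4. CONVERGENCE ANALYSIS

Put $u(t)=C^TW\mu(t)$ and let $\bar u=C^TW\bar\mu$ be its mean over a stage. We bound the integral of $\langle u-g^\star,y-x^\star\rangle$ from below using the node clocks, and from above using the link clocks. We then combine the two bounds across stages.

### 4.1. Constructing two inequalities

**Lemma 1.** *If $M_i\le n\omega_i/8$, then*

$$\begin{aligned}\int_0^n\langle u_i-g_i^\star,y_i-x_i^\star\rangle\,dt\ \ge\ &n\Delta_i(\bar x_i)+\frac{n}{8\omega_i}\|\bar u_i-g_i^\star\|^2\\&+\frac{M_i}2\big(\|a_i^+-x_i^\star\|^2-\|a_i-x_i^\star\|^2\big).\end{aligned}$$

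*Proof.* Put $e_b=g_b-g_i^\star=\nabla\Delta_i(q_b)$ and $\delta_b=v_b-v_{b-1}$. The optimality condition of (9) is

$$u_i(t)-g_i^\star=e_b+\frac{M_i}{h_b}(y_i(t)-v_{b-1}),\qquad t\in[t_{b-1},t_b).\tag{14}$$

On this interval the integrand is therefore a convex function of $y_i(t)$, and the mean of $y_i$ is $v_b$. Jensen's inequality gives

$$\int_{t_{b-1}}^{t_b}\langle u_i-g_i^\star,y_i-x_i^\star\rangle\,dt\ge h_b\langle e_b,v_b-x_i^\star\rangle+M_i\langle\delta_b,v_b-x_i^\star\rangle.\tag{15}$$

Let $w_b$ be the mean of $y_i$ over $[0,t_b)$, with $w_0=v_0$. Then $t_bw_b=t_{b-1}w_{b-1}+h_bv_b$, and (8) gives $w_b-q_b=h_b\delta_b/t_b$. Moreover,

$$\frac{L_ih_b^2}{2t_b}=\frac{L_in(2b-1)^2}{2N_i^2b^2}\le\frac{2L_in}{N_i^2}\le\frac{M_i}4.$$

Consequently

$$\begin{aligned}t_b\Delta_i(w_b)&\overset{(a)}\le t_b\big[\Delta_i(q_b)+\langle e_b,w_b-q_b\rangle\big]+\tfrac{M_i}4\|\delta_b\|^2\\
&=t_{b-1}\big[\Delta_i(q_b)+\langle e_b,w_{b-1}-q_b\rangle\big]+h_b\big[\Delta_i(q_b)+\langle e_b,x_i^\star-q_b\rangle\big]\\&\qquad+h_b\langle e_b,v_b-x_i^\star\rangle+\tfrac{M_i}4\|\delta_b\|^2\\
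&\overset{(b)}\le t_{b-1}\Delta_i(w_{b-1})-\tfrac{h_b}{2L_i}\|e_b\|^2+h_b\langle e_b,v_b-x_i^\star\rangle+\tfrac{M_i}4\|\delta_b\|^2.\end{aligned}$$

Step (a) uses the upper bound in (3). Step (b) uses convexity for the first bracket. For the second it uses the lower bound in (3) and the fact that $\Delta_i$ and its gradient vanish at $x_i^\star$.

Substitute this estimate in (15), use

$$2\langle\delta_b,v_b-x_i^\star\rangle=\|v_b-x_i^\star\|^2-\|v_{b-1}-x_i^\star\|^2+\|\delta_b\|^2,$$

and sum over $b$. Since $w_{N_i}=\bar x_i$, we obtain the claim with its second term replaced by

$$S=\sum_b\Big(\frac{h_b}{2L_i}\|e_b\|^2+\frac{M_i}4\|\delta_b\|^2\Big).$$

It remains to bound $S$ from below. Integrating (14) gives $n(\bar u_i-g_i^\star)=\sum_b(h_be_b+M_i\delta_b)$. By the Cauchy–Schwarz inequality,

$$n^2\|\bar u_i-g_i^\star\|^2\le(2L_in+4M_iN_i)\,S.$$

Finally, $M_iN_i\le\sqrt{8L_inM_i}+M_i\le\frac98n\omega_i$, so the factor multiplying $S$ is at most $8n\omega_i$. □

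**Lemma 2.** *Let $\mu^\star\in\mathcal M$ and $z^\star=Cx^\star+\mu^\star/\rho$. Then*

$$\int_0^n\langle u-g^\star,y-x^\star\rangle\,dt\le\frac\rho4\big(\|z(0)-z^\star\|^2-\|z(n)-z^\star\|^2\big),\tag{16}$$

$$z(0)-z(n)=2n\big(A\bar x+\rho^{-1}W\Pi_+\bar\mu\big).\tag{17}$$

*Proof.* The integrand equals $\langle W(\mu-\mu^\star),C(y-x^\star)\rangle$, which is a sum over links. Fix a link and one of its slots, and restrict all message-space vectors to the two components of that link. Hats denote means over the slot.

The messages $z$ are constant during the slot, so $\mu-\hat\mu=-\rho C(y-\hat y)$. The slot has length $1/r_{ij}$, and its contribution to the integral is

$$\langle\hat\mu-\mu^\star,C(\hat y-x^\star)\rangle-\rho r_{ij}\int_{\rm slot}\|C(y-\hat y)\|^2dt\le\langle\hat\mu-\mu^\star,C(\hat y-x^\star)\rangle.$$

The messages before and after (10) are

$$z=C\hat y+\hat\mu/\rho,\qquad z'=\Pi(C\hat y-\hat\mu/\rho).\tag{18}$$

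Since $Cx^\star$ is symmetric and $\mu^\star$ is antisymmetric, we also have $z^\star=\Pi(Cx^\star-\mu^\star/\rho)$. As $\Pi$ is an isometry,

$$\|z-z^\star\|^2-\|z'-z^\star\|^2=\frac4\rho\langle\hat\mu-\mu^\star,C(\hat y-x^\star)\rangle.$$

Summing over slots and links proves (16). Equation (18) also gives $z-z'=2\Pi_-C\hat y+2\Pi_+\hat\mu/\rho$. Summing this over the $nr_{ij}$ slots of each link proves (17). □

### 4.2. Convergence properties

Define the energy of the input of a stage by

$$V=\sum_i\frac{M_i}2\|a_i-x_i^\star\|^2+\frac\rho4\|p-Cx^\star\|^2+\frac{\operatorname{dist}(\nu,\mathcal M)^2}{4\rho}.$$

Let $V^+$ be the energy of $(a^+,p^+,\nu^+)$ with the parameters $M_i/2$ and $\rho/2$. Halving $\rho$ doubles the weight of the multiplier error. The next lemma shows that the second term in Lemma 1 compensates for this.

**Lemma 3.** *If $M_i\le n\omega_i/8$ for all $i$ and $n\rho\ge16\chi$, then*

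$$\Delta(\bar x)\le\frac Vn,\qquad\|A\bar x\|^2\le\frac{4V}{\rho n^2},\qquad V^+\le\frac12\Big(1+\frac{8\chi}{n^2}\Big)V.$$

*Proof.* Let $\mu^\star$ be the point of $\mathcal M$ nearest to $\nu$. The vectors $p-Cx^\star$ and $\nu-\mu^\star$ are orthogonal, so the last two terms of $V$ add up to $\frac\rho4\|z(0)-z^\star\|^2$. Lemmas 1 and 2 then give

$$n\Delta(\bar x)+\frac n8\|\bar u-g^\star\|_{\Omega^{-1}}^2+\sum_i\frac{M_i}2\|a_i^+-x_i^\star\|^2+\frac\rho4\|z(n)-z^\star\|^2\le V.\tag{19}$$

All terms on the left are nonnegative, which proves the first claim. It also follows that both $z(0)$ and $z(n)$ lie within $2\sqrt{V/\rho}$ of $z^\star$. The two terms on the right of (17) are orthogonal, so

$$\|A\bar x\|^2+\rho^{-2}\|W\Pi_+\bar\mu\|^2\le\frac{4V}{\rho n^2}.\tag{20}$$

This proves the second claim.

Next, $A^T\nu^+=\bar u-C^TW\Pi_+\bar\mu$. By (7), (6) and (20),

$$\frac{\operatorname{dist}(\nu^+,\mathcal M)^2}\rho\le\frac{2\chi}\rho\|\bar u-g^\star\|_{\Omega^{-1}}^2+\frac{2\chi}\rho\|W\Pi_+\bar\mu\|^2\le\frac n8\|\bar u-g^\star\|_{\Omega^{-1}}^2+\frac{8\chi V}{n^2}.$$

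By definition,

$$2V^+=\sum_i\frac{M_i}2\|a_i^+-x_i^\star\|^2+\frac\rho4\|p^+-Cx^\star\|^2+\frac{\operatorname{dist}(\nu^+,\mathcal M)^2}\rho.$$

Since $p^+-Cx^\star=\Pi_+(z(n)-z^\star)$, comparison with (19) gives $2V^+\le V+8\chi V/n^2$. □

We can now state the main result.

**Theorem 1.** *Under the assumptions of Section 2, run (8)–(13) with any $P_{ij}\succ0$, any positive integer link rates, and $\omega_i,\chi$ as in Section 3.1. Put*

$$\Gamma=\sum_{i}\frac{L_i}{\beta_i^2}\|x_i^0-x_i^\star\|^2+\chi\|C(x^0-x^\star)\|^2+\operatorname{dist}(\nu^0,\mathcal M)^2.$$

*Let $\bar x$ and $\nu^+$ be the outputs of the stage ending at time $K=n_0+\dots+n_s$. Let $\tilde x$ be the feasible point nearest to $\bar x$ in the norm $\|\cdot\|_\Omega$. Then*

$$0\le\Delta(\bar x)\le\frac{20\,\Gamma}{K^2},\qquad\|\bar x-\tilde x\|_\Omega^2\le\chi\|A\bar x\|^2\le\frac{5\,\Gamma}{K^2},\tag{21}$$

$$f(\tilde x)-f(x^\star)\le\frac{45\,\Gamma}{K^2},\qquad\operatorname{dist}(\nu^+,\mathcal M)^2\le\frac{320\,\chi\Gamma}{K^2}.\tag{22}$$

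*In these stages, link $(i,j)$ performs $r_{ij}K$ exchanges and node $i$ evaluates at most $\beta_iK+\log_2(1+K/n_0)$ gradients. For $\beta_i=1$ it evaluates exactly $K$.*

*Proof.* By (12) and $n_s^2\ge64\chi$, we have $M_{i,s}\le8\chi\omega_i/n_s\le n_s\omega_i/8$. Also $n_s\rho_s=16\chi$, and both $\rho_s$ and $M_{i,s}$ are halved from one stage to the next. Thus Lemma 3 applies to every stage. Writing $V_s$ for the energy of stage $s$,

$$n_{s+1}V_{s+1}\le\big(1+4^{-s}/8\big)\,n_sV_s.$$

Since $n_0\le9\sqrt\chi$,

$$n_0V_0=4\sum_i\frac{L_i}{\beta_i^2}\|x_i^0-x_i^\star\|^2+4\chi\|\Pi_+C(x^0-x^\star)\|^2+\frac{n_0^2}{64\chi}\operatorname{dist}(\nu^0,\mathcal M)^2\le4\Gamma.$$

Hence $n_sV_s\le4e^{1/6}\Gamma\le5\Gamma$ for all $s$.

Lemma 3 gives $\Delta(\bar x)\le5\Gamma/n_s^2$ and $\chi\|A\bar x\|^2\le5\Gamma/(4n_s^2)$. Together with (7) and $K<2n_s=n_{s+1}$, this proves (21).

By (3), $\|\nabla\Delta_i(y)\|^2\le2L_i\Delta_i(y)$. The upper bound in (3) and Young's inequality then give

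$$\Delta_i(\tilde x_i)\le2\Delta_i(\bar x_i)+L_i\|\tilde x_i-\bar x_i\|^2.$$

Summing over $i$ and using $L_i\le\omega_i$ proves the first bound in (22). The second follows from

$$\operatorname{dist}(\nu^+,\mathcal M)^2\le4\rho_{s+1}V_{s+1}\le320\chi\Gamma/n_{s+1}^2.$$

The gradient count is $\sum_{j=0}^s\lceil\beta_in_j\rceil$, and the number of stages is $s+1=\log_2(1+K/n_0)$. □

At any time $K\ge n_0$, the latest completed stage ended no earlier than $K/3$, so the rate holds between stage ends as well. For $r_{ij}=\beta_i=1$ the method uses as many gradients and messages as GPDMM. The analysis in [6] gives the gap bound $\Gamma_1/(2K)$, where $\Gamma_1$ is the expression for $\Gamma$ with $\beta_i$ and $\chi$ replaced by $1$. The gap bound in (21) is smaller once $K>40\chi$.

We call $\bar x$ an *$\varepsilon$-solution* if $\Delta(\bar x)$, $\|\bar x-\tilde x\|_\Omega^2$ and $f(\tilde x)-f(x^\star)$ are all at most $\varepsilon$. Choosing the smallest admissible $\beta_i$ yields the improvement over (2).

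**Corollary 1.** *Let all $r_{ij}=1$ and $A\ne0$. Let $\kappa$ be a known upper bound on the ratio of the largest to the smallest nonzero eigenvalue of $A^TA$. Scale the $P_{ij}$ by a common factor so that $\|C\|^2=L=\max_iL_i$, and take*

$$\omega_i=L,\qquad\chi=2\kappa,\qquad\beta_i=\sqrt{L_i/(\chi L)},\qquad\nu^0=0.$$

*Put $R^2=\|x^0-x^\star\|^2+\|g^\star\|^2/L^2$. For $0<\varepsilon\le LR^2$, an $\varepsilon$-solution is obtained after $\mathcal O(\sqrt{\kappa LR^2/\varepsilon})$ rounds, in which node $i$ evaluates*

$$\mathcal O\Big(\sqrt{L_iR^2/\varepsilon}+\log(2LR^2/\varepsilon)\Big)$$

*gradients. The implied constants are absolute.*

*Proof.* The matrix $C^TC$ is block diagonal, and the diagonal blocks of $A^TA$ are half of its blocks. Hence $\|A\|^2\ge L/2$, and $\chi=2\kappa$ is admissible. By (6) and (7), $\Gamma\le2\chi LR^2$. Apply Theorem 1 at the first stage end with $K^2\ge90\chi LR^2/\varepsilon$. □

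The same separation holds for linear convergence. Growth of $f$ is needed only on the feasible set.

**Corollary 2.** *In the setting of Corollary 1, suppose that $f(v)-f(x^\star)\ge\frac\alpha2\|v-x^\star\|^2$ for all feasible $v$, with a known $\alpha\in(0,L]$. Restart the method from $(\bar x,\nu^+)$ at the first stage end with $K\ge46\sqrt{\chi L/\alpha}$. Each such cycle at least halves*

$$H(x,\nu)=L\|x-x^\star\|^2+\operatorname{dist}(\nu,\mathcal M)^2/\chi.$$

*A cycle costs $\mathcal O(\sqrt{\kappa L/\alpha})$ rounds and $\mathcal O(\sqrt{L_i/\alpha}+\log(2L/\alpha))$ gradients at node $i$.*

*Proof.* For a cycle started at $(x^0,\nu^0)$ we have $\Gamma\le2\chi H(x^0,\nu^0)$. Use $\|\bar x-x^\star\|^2\le2\|\bar x-\tilde x\|^2+2\|\tilde x-x^\star\|^2$ and the growth condition at $\tilde x$. Then (21)–(22) give

$$H(\bar x,\nu^+)\le\Big(10+\frac{180L}\alpha+320\Big)\frac\Gamma{K^2}\le\frac{1020\chi L}{\alpha K^2}H(x^0,\nu^0)\le\frac12H(x^0,\nu^0).$$

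The costs follow from Theorem 1. □

GPDMM needs no spectral information. We can also dispense with it, at the price of a logarithm and a constant that is no longer explicit.

**Corollary 3.** *Let all $r_{ij}=1$, and replace (13) by $n_s=(s+1)2^s$, $\rho_s=2^{-s}$ and $M_{i,s}=8L_i2^{-s}$. At a stage end $K$, each node has evaluated at most $K$ gradients, and*

$$\Delta(\bar x)=\mathcal O(\log K/K^2),\qquad\|A\bar x\|^2=\mathcal O(1/K^2).$$

*The constants depend on the problem, the matrices $P_{ij}$ and the starting point.*

*Proof.* In stage $s$ we have $N_i=\lceil2^s\sqrt{s+1}\,\rceil\le n_s$. Fix any admissible $\omega_i$ and $\chi$, which now enter only the analysis. The hypotheses of Lemma 3 hold for all large $s$. Since $\sum_sn_s^{-2}<\infty$, the sequence $2^sV_s$ is bounded. Lemma 3 gives $\Delta(\bar x)=\mathcal O((s+1)/n_s^2)$ and $\|A\bar x\|^2=\mathcal O(n_s^{-2})$. Finally, $2^s\le K<2n_s$. □

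**Remark 1.** Let $T_i$ be the total number of gradients evaluated at node $i$. Once $\beta_iK\ge\log_2(1+K/n_0)$ for all $i$, the first part of $\Gamma/K^2$ is of order $\sum_iL_i\|x_i^0-x_i^\star\|^2/T_i^2$. This order is optimal over the class (1). To see this, give each node a block of coordinates that no constraint involves, and put on it the worst-case function of [18, Theorem 2.1.7]. Start the other coordinates at their optimal values. By that theorem, any method that moves each block only within the span of its observed gradients has

$$\Delta\ge\frac3{32}\sum_i\frac{L_i\|x_i^0-x_i^\star\|^2}{(T_i+1)^2}.$$

We do not claim that the network part of $\Gamma$ is optimal on every graph.

**Remark 2.** As in [6], the output is an average and need not be feasible. Theorem 1 bounds the norm of its constraint violation by $\mathcal O(1/K)$. The $\mathcal O(1/K^2)$ bounds on function values concern $\Delta(\bar x)$ and $f(\tilde x)-f(x^\star)$, not $|f(\bar x)-f(x^\star)|$.

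## 5. EXAMPLE

We illustrate the effect of unequal rates analytically. Consider consensus, $B_{i|j}=I$, on a tree formed by a hub $0$, $m$ leaves attached to the hub, and a path of $\ell$ further nodes attached to the hub. Let $L_0=L\ge1$ be arbitrary and $L_i=1$ for $i\neq0$.

Take $P_{ij}=I/2$, $\omega_0=\max\{L,(m+1)/2\}$ and $\omega_i=1$ for $i\ne0$. Set $r_{ij}=\ell$ on the $\ell$ path links and $r_{ij}=1$ on the $m$ leaf links.

We first show that $\chi=4$ is admissible. Let $\nu$ be antisymmetric and $u=A^T\nu$. If $i$ is the endpoint of link $(i,j)$ farther from the hub, then $r_{ij}\nu_{i|j}/\sqrt2$ is the sum of $u_k$ over the nodes that this link separates from the hub. A leaf link therefore contributes $4\|u_i\|^2$ to $\|\nu\|^2$. By the Cauchy–Schwarz inequality, each path link contributes at most $(4/\ell)\sum_{k\in\text{path}}\|u_k\|^2$. Thus

$$\|\nu\|^2\le4\sum_{k\ne0}\|u_k\|^2\le4\|A^T\nu\|_{\Omega^{-1}}^2.$$

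Now take $\beta_i=\sqrt{L_i}/2$, $\nu^0=0$ and the same starting point at all nodes. Then $\Gamma\le8R_0^2$, where $R_0^2=\|x^0-x^\star\|^2+\sum_{k\ne0}\|g_k^\star\|^2$. For $\varepsilon\le R_0^2$, Theorem 1 yields an $\varepsilon$-solution at time $\mathcal O(R_0/\sqrt\varepsilon)$.

The table lists the resulting costs up to absolute constants, in units of the initial error ($R$ or $R_0$) divided by $\sqrt\varepsilon$. The path forces the synchronous constant $\kappa$ in (2) to be at least of order $\ell^2$.

| | Gradients at the hub | Gradients at any other node | Exchanges on a path link | Exchanges on a leaf link |
|---|---|---|---|---|
| Bounds (2) | $\sqrt L$ | $\sqrt L$ | $\sqrt{\kappa L}$ | $\sqrt{\kappa L}$ |
| Theorem 1 | $\sqrt L$ | $1$ | $\ell$ | $1$ |

Only the hub pays for its large Lipschitz constant, and only the path links pay for the length of the path. The savings over (2) are unbounded as $L$ or $\ell$ grows.

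## 6. CONCLUSION

A staged, multirate version of GPDMM improves the $\mathcal O(1/K)$ gap bound of [6] to $\mathcal O(1/K^2)$ on the same class of smooth convex problems, given a bound on one spectral constant. Without that bound the rate is $\mathcal O(\log K/K^2)$. With it, the optimal worst-case order of communication rounds is compatible with each node evaluating gradients according to its own smoothness constant, up to an additive logarithm. The analysis assumes a shared clock and reliable links, and it does not cover random delays or packet loss.
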